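# The Hardness of Clique Covers with a Relaxed Similarity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of covering $N$ documents in the vector space model by clusters in which every two documents are similar, when the algorithm may use a lower similarity threshold than the optimum it is compared with. We assume that NP does not have randomized quasi-polynomial time algorithms. For every threshold $\sigma\in(0,1)$ and every $\delta>0$, we find a constant $\varepsilon>0$ such that no polynomial-time algorithm, using clusters of pairwise cosine similarity $\sigma-\varepsilon$, comes within a factor $N^{1-\delta}$ of the minimum clique cover at threshold $\sigma$. The result holds for 0/1 vectors over $O(\log N)$ terms. It extends to finding one large cluster, and to Euclidean clusters whose diameter may be enlarged by a small constant factor. The proof uses a norm equation over a function field to make the edges of a hard graph visible at a constant margin.

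## 1 Introduction

A system that organizes documents by topic should produce few clusters, and the documents within a cluster should be similar to one another. Aslam, Pelekhov and Rus [4] express these two goals as a minimum clique cover of the graph that joins documents of cosine similarity at least $\sigma$. They cite the inapproximability of clique cover as the reason to use stars instead, and they support this choice with an estimate of the *expected* similarity within a star.

Clique cover is indeed very hard on general graphs. Lund and Yannakakis [22] ruled out an approximation factor of $N^c$ for some $c>0$. Later work [16, 12, 34] raised the bound to $N^{1-\delta}$. These results, however, do not settle the question for documents. A similarity threshold is a rough choice, and a user who asks for $\sigma$ will usually accept $\sigma-\varepsilon$. An arbitrary graph can be represented by vectors only if the gap between the similarities of edges and non-edges is allowed to vanish as $N$ grows. A constant slack erases such a representation.

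Slack is known to help when it is large. If the documents can be covered by $k$ cliques, the star algorithm finds at most $k$ clusters of pairwise similarity $2\sigma^2-1$. This is the spherical form of the factor two for diameter clustering [15]. Core-sets [5] give $O(k\log N)$ clusters of pairwise similarity nearly $2\sigma-1$.

The lower bounds we know of for constant slack allow little or no loss in the number or size of the clusters. With exactly $k$ clusters, Euclidean diameter is hard to approximate within $1.969$ when $k$ is part of the input [10], and within $1.304$ when $k=3$ [13]. The work closest to ours is that of Afshani and Hatami [2]. They show that the largest subset of a given diameter is hard to approximate within any factor below $95/94$, even if the diameter may grow by any fixed factor below $\sqrt{4/3}$.

We show that the full hardness of general graphs survives a small constant slack. For all $\sigma$ and $\delta$ there is an $\varepsilon>0$ for which an approximation factor of $N^{1-\delta}$ is impossible with slack $\varepsilon$, unless NP has randomized quasi-polynomial time algorithms. By contrast, a factor of $1+\ln N$ is possible with any constant slack if only the *mean* similarity in a cluster must reach $\sigma-\varepsilon$. Thus, for small slack, the passage from worst pairs to average pairs made in [4] separates an almost linear approximation factor from a logarithmic one.

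Our proof attaches an auxiliary vector to each vertex of a hard graph. Two parties, each holding a vertex and a vector, use constant communication to test whether the difference of their vectors certifies an edge. The certificates for an edge include all nonzero elements of a large subspace, so a large set of documents cannot avoid them. The main difficulty is to make such homogeneous certificates of *linear* length, since any larger length loses the polynomial gap. We obtain them from the Hasse norm theorem. We do not need linear-length probabilistically checkable proofs (PCPs), or PCPs with the polynomially small error conjectured in [6].

Communication protocols have been used before to prove hardness for similarity search [1], and Rubinstein [27] used algebraic geometry codes there to obtain a constant gap. The use of norm forms to detect the parity of a valuation comes from work on definability by Robinson [26] and Rumely [28]. We credit the other tools where they appear.

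## 2 Clustering Documents with Relaxed Cliques

In this section we define the problem, record what standard geometric methods achieve, and state our lower bound.

A *document* is a nonzero vector, and the *similarity* of two documents is the cosine of the angle between them. A *$\sigma$-clique* is a set of documents whose pairwise similarities are all at least $\sigma$. We write $k_\sigma$ for the least number of $\sigma$-cliques that cover the collection. For a graph $G$, we write $\chi(G)$ for its chromatic number and $\iota(G)$ for the largest fraction of its vertices in an independent set. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

### 2.1 What the geometry provides

The two facts below use standard arguments, from [5] and [20] respectively. They are not needed for the lower bound. In both, $0<\varepsilon<\sigma<1$ are constants and documents are scaled to unit length.

**Fact 2.1** *In polynomial time one can partition the collection into at most $(1+\ln N)k_\sigma$ clusters, each having mean similarity at least $\sigma-\varepsilon$. The mean is over two independent uniform members of the cluster.*

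**Proof:** Let $a=\sqrt{\sigma-\varepsilon}$, and call $\{x: x\cdot m\ge a\|m\|\}$ the *cap* of a nonzero vector $m$. Given a $\sigma$-clique, let $m_1$ be any member. While some member $x$ lies outside the cap of $m_t$, put $m_{t+1}=m_t+x$. Then $\|m_t\|\ge t\sqrt\sigma$ and $\|m_{t+1}\|\le\|m_t\|+a+1/(2\|m_t\|)$. Since $a<\sqrt\sigma$, the process stops after $O(1)$ steps.

Every $\sigma$-clique therefore lies in one of $N^{O(1)}$ caps that we can list, and we apply greedy set cover to these caps. The mean similarity of a subset of a cap is the squared length of its centroid, which is at least $a^2$. □

**Fact 2.2** *There is a constant $c=c(\varepsilon)>0$ such that, if the collection contains a $\sigma$-clique of size $s$, a randomized polynomial-time algorithm finds a $(\sigma-\varepsilon)$-clique of expected size at least $s^c/4$.*

**Proof:** List the caps above with $a^2=\sigma-\varepsilon/2$. Take the fullest one, with $s'\ge s$ documents, and put $o=am/\|m\|$. Its members satisfy $\|x-o\|\le1$. If two of them have similarity below $\sigma-\varepsilon$, then $(x-o)\cdot(y-o)<-\varepsilon/2$. A random half-space through $o$ thus contains both with probability at most $b/2$, where $b=1/2-\varepsilon/(2\pi)$.

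Intersect $t$ independent half-spaces, with $t$ least such that $s'b^t\le1$, and delete one document from each surviving dissimilar pair. In expectation at least $s'2^{-t}/2\ge (s')^c/4$ documents remain, where $c=1-1/\log_2(1/b)$. □

### 2.2 The lower bound

**Theorem 2.3** *For all $\sigma,\delta\in(0,1)$ there are a constant $\varepsilon>0$ and a randomized quasi-polynomial time reduction with the following property. It maps a Boolean formula to $N$ documents, given as 0/1 vectors over $O(\log N)$ terms, and with probability $1-o(1)$:*

1. *if the formula is satisfiable, the documents can be partitioned into at most $N^\delta$ $\sigma$-cliques;*
2. *if the formula is unsatisfiable, every $(\sigma-\varepsilon)$-clique has at most $N^\delta$ documents.*

**Corollary 2.4** *Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$. For all $\sigma,\delta\in(0,1)$ there is an $\varepsilon>0$ such that no randomized polynomial-time algorithm performs any of the following tasks on all inputs with probability at least $2/3$.*

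1. *Cover $N$ documents by at most $N^{1-\delta}k_\sigma$ cliques of threshold $\sigma-\varepsilon$.*
2. *Find a $(\sigma-\varepsilon)$-clique whose size is at least $N^{\delta-1}$ times that of the largest $\sigma$-clique.*
3. *Perform either task for $N$ points in Euclidean space, using sets of diameter $1+\varepsilon/2$ and comparing with sets of diameter $1$.*

**Proof:** Apply Theorem 2.3 with $\delta/3$. An algorithm for the first task uses at most $N^{1-2\delta/3}$ clusters in the satisfiable case, while at least $N^{1-\delta/3}$ are needed otherwise. An algorithm for the second finds at least $N^{2\delta/3}$ documents in the satisfiable case and at most $N^{\delta/3}$ otherwise.

For the third task, use the theorem with threshold $1/2$ and scale the vectors to unit length. Similarity at least $1/2$ then means distance at most $1$, and distance at most $1+\varepsilon/2$ implies similarity at least $1/2-\varepsilon$. □

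The slack has to depend on $\delta$. For fixed $\varepsilon$, Fact 2.2 distinguishes the two cases of Theorem 2.3 once $\delta<c(1-\delta)$.

Sections 3 through 6 prove the theorem. Throughout, $n$ is the length of the formula and is assumed to be large. Implied constants may depend on $\sigma$ and $\delta$.

## 3 Hard Graphs with Short Descriptions

In this section we construct graphs that are hard to color and whose edges can be recognized by very small circuits. The gap itself is known [12, 34]. We derive it again because we need the circuits.

We use Spielman's binary linear codes [31], denoted $\mathrm{Enc}$. They have constant rate, relative distance at least an absolute constant $\delta_1>0$, and encoding circuits of linear size. We may take them to be systematic. We also use the following theorem on PCPs of proximity, which builds on [7, 9].

**Fact 3.1 (Mie [24])** *Let a language of pairs $(a,z)$ be decidable in nondeterministic time $T=T(|a|+|z|)$, and let $\delta_0>0$ be a constant. There is a nonadaptive verifier that reads $a$, uses $O(\log T)$ random bits, and queries $O(1)$ bits of $z$ and of a proof of length $T(\log T)^{O(1)}$. It runs in time polynomial in $|a|$, $\log|z|$ and $\log T$. If $(a,z)$ is in the language, some proof is always accepted. If $z$ has relative distance more than $\delta_0$ from every $z'$ with $(a,z')$ in the language, every proof is accepted with probability at most $1/2$.*

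**Theorem 3.2** *From a formula one can compute in polynomial time integers $\ell,s=\Theta(\log n)$, a loopless graph $G_1$ whose vertices are strings of $s$ bits, and a circuit of size $(\log n)^{O(1)}$ that decides whether two vertices of $G_1$ are adjacent. If the formula is satisfiable, then $\chi(G_1)\le2^{\delta\ell/2}$. Otherwise $\iota(G_1)\le2^{-\ell}$.*

**Proof:** We build a two-prover game, then a graph with a constant gap, and then $G_1$.

*The game.* Apply Fact 3.1, with $\delta_0=\delta_1/2$, to the pairs consisting of $n$ in binary and the encoding of a satisfiable formula of length $n$. We may assume that the number $Q$ of queries is a power of two. For a given random string, call a tuple of answers *legal* if it is accepted and agrees with the encoding of our formula on input positions. If some random string has no legal tuple, the formula is unsatisfiable and we output a complete graph.

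Otherwise, ask one prover for a legal tuple for a random string. Ask the other for the bit at one of its $Q$ positions, chosen at random, and check agreement. The value of this game is $1$ in the satisfiable case and at most $1-1/(2Q)$ otherwise.

Fix an integer $k\ge2$ with $4k/(k^2-3)\le\delta/2$. By parallel repetition [25], a constant number of repetitions lowers the value in the unsatisfiable case to at most $4^{-k^2}$. In the repeated game, a uniform *seed* of $O(\log n)$ bits determines questions $u,v$ and a projection $\Sigma\to\Gamma$ between answer sets of constant size. Each $u$ has a nonempty set of legal answers in $\Sigma$. Circuits of size $(\log n)^{O(1)}$ compute $u$ and $v$ from the seed.

*A graph with a constant gap.* We take the conflict graph [11] of a variant of the tests in [29, 17]. Choose $k$ independent seeds, with questions $(u_j,v_j)$. They determine $k+1$ distinct *sites*
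$$o=(0;v_1,\dots,v_k),\qquad o_j=(j;v_1,\dots,v_{j-1},u_j,v_{j+1},\dots,v_k).$$
For a large constant $J$, the label sets of these sites are
$$X=\Gamma^k\times[J],\qquad Y_j=\Gamma^{j-1}\times\Sigma\times\Gamma^{k-j}\times[J].$$
All labels in $X$ are legal. A label in $Y_j$ is legal if its $j$th entry is legal for $u_j$. Projecting that entry gives a map $\pi_j:Y_j\to X$.

A *literal* is a site together with an $\mathbb F_2$-valued function on its legal labels. Two literals are *opposite* if they have the same site and their functions sum to the constant $1$.

A *pattern* consists of $\mathbb F_2$-valued functions $f_i$ on $X$ and $g_j,h_j,\mu_{ij}$ on $Y_j$, for $i,j\in[k]$. Suppose we fix the first $k$ entries of one label in each of $X,Y_1,\dots,Y_k$, and give these labels a common last entry. The pattern is *balanced* if, however the first entries are fixed, all $3k$ functions $f_i,g_j,h_j$ vanish for at least a $2^{-3k-1}$ fraction of the $J$ last entries. For large $J$, at least half of all patterns are balanced, by the law of large numbers and a union bound. We keep exactly half of all patterns, all of them balanced.

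A vertex of $G_0$ consists of $k$ seeds and a kept pattern. Its literals are the restrictions to legal labels of
$$(o,f_i),\quad(o_j,g_j),\quad(o_j,h_j),\quad(o_j,\;g_j+f_i\circ\pi_j+\mu_{ij}h_j).$$
Two vertices are adjacent if they contain opposite literals. No vertex contains two opposite literals: for any legal answers to $u_1,\dots,u_k$ and their projections, balance gives a last entry at which all its functions vanish.

In the satisfiable case, a perfect strategy and an element of $[J]$ label every site. The vertices whose functions all vanish on these labels form an independent set. Every vertex lies in at least a $2^{-3k-1}$ fraction of these $J$ sets.

In the unsatisfiable case we follow the analysis of [18]. Let $I$ be an independent set. At each site there is a $\pm1$-valued table $A$, with $A(f+1)=-A(f)$, that equals $1$ on all literals of vertices in $I$. Put
$$T_{ij}=A_o(f_i)\,A_{o_j}(g_j)\,A_{o_j}(g_j+f_i\circ\pi_j+\mu_{ij}h_j).$$
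Taking expectations over the seeds and over *all* patterns, the density of $I$ is at most
$$2\cdot2^{-k^2}\sum_{S\subseteq[k]^2}\mathrm E\prod_{(i,j)\in S}T_{ij}.\tag{1}$$

Let $S$ be nonempty and choose $(i,j)\in S$. Fix all seeds but the $j$th, and all functions but $f=f_i$, $g=g_j$, $h=h_j$ and $\mu=\mu_{ij}$. The product takes the form
$$A'(f)\,A''(g)\,A_{o_j}(g+f\circ\pi_j+\mu h),$$
with all three factors $\pm1$-valued. Here $A'$ depends only on $v_j$, the table $A_{o_j}$ depends only on $u_j$, and $A''$ may depend on $h$ and on the $j$th seed.

Expand $A_{o_j}$ in characters, indexed by sets $\beta$ of legal labels. Only sets of odd size occur. Let $\pi_j^\oplus\beta$ be the nonempty set of labels having an odd number of preimages in $\beta$. Averaging over $f,g,\mu$ gives
$$\sum_{\beta:\ h|_\beta=0}\widehat{A'}(\pi_j^\oplus\beta)\,\widehat{A''}(\beta)\,\widehat{A_{o_j}}(\beta).$$
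By Cauchy–Schwarz and Parseval, the square of its expectation over $h$ and the seed is at most
$$\mathrm E\sum_\beta2^{-|\beta|}\,\widehat{A'}(\pi_j^\oplus\beta)^2\,\widehat{A_{o_j}}(\beta)^2.\tag{2}$$

Now let the two provers draw sets with probabilities $\widehat{A_{o_j}}^2$ and $\widehat{A'}^2$. Each answers with the $j$th entry of a uniform member of the set drawn, or arbitrarily if it is empty. When the sets are $\beta$ and $\pi_j^\oplus\beta$, they win with probability at least $1/|\beta|\ge2^{-|\beta|}$. Hence (2) is at most $4^{-k^2}$, and (1) gives $\iota(G_0)\le2^{2-k^2}$.

*The graph $G_1$.* We use a derandomized graph product [3]. The number of vertices of $G_0$ is a power of two. After adding ignored bits, we identify them with $\{0,1\}^b$, where $b=\Theta(\log n)$ is even. On this set take a constant power of the Margulis–Gabber–Galil expander whose nontrivial normalized eigenvalues have absolute value at most $\lambda=2^{2-k^2}$. Its degree is constant, and its neighbors are computable in time polynomial in $b$.

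The vertices of $G_1$ are the walks of $b$ steps. Two walks are adjacent if, for some $i$, their $i$th vertices are adjacent in $G_0$. We record a walk by its starting point, its steps, and the constant-size truth tables of the literals along it. This takes $s=\Theta(b)$ bits. A circuit of size $(\log n)^{O(1)}$ can recover the sites and compare the tables.

The $i$th vertices of the walks in an independent set form an independent set of $G_0$. A random walk of $b$ steps stays within any prescribed sequence of sets of density at most $\lambda$ with probability at most $(2\lambda)^b$; see [19]. So in the unsatisfiable case $\iota(G_1)\le2^{-\ell}$, where $\ell=(k^2-3)b$.

In the satisfiable case, choose one of the $J$ independent sets at random for each $i$. The resulting independent set of $G_1$ contains a given walk with probability at least $2^{-(3k+1)(b+1)}$. By a union bound, $s\,2^{(3k+1)(b+1)}\le2^{4kb}\le2^{\delta\ell/2}$ such sets suffice to cover $G_1$. □

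## 4 A Homogeneous Certificate for One Bit

In this section we show how to certify one selected bit out of $B$ with a certificate of $O(B)$ bits. The certificate is a nonzero solution of a homogeneous equation. Multiplying it by other functions will therefore give a whole subspace of certificates.

Fix a power of two $r\ge600/\delta_1$ and let $q=r^2$. Choose $\tau\in\mathbb F_q$ such that $T^2+T+\tau$ is irreducible. We use the standard theory of function fields [32] and two further results.

**Fact 4.1 (Garcia and Stichtenoth [14]; Shum et al. [30])** *For every power $B\ge r$ of $r$, there is a function field $F$ over $\mathbb F_q$ of genus $g\le rB$ with the following features.*

1. *It has distinct rational places $P_\infty,P_1,\dots,P_B$ and an element $\varpi$ with divisor $P_1+\dots+P_B-BP_\infty$.*
2. *It has a set $\mathcal P$ of $(r^2-r-1)B$ further rational places.*
3. *Let $\mathcal L(k)$ be the space of functions whose only pole is at $P_\infty$, of order at most $k$. The values of $\varpi$ and of a basis of $\mathcal L(k)$ at $P_1,\dots,P_B$ and on $\mathcal P$ are computable in time polynomial in $B$ and $k$.*

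Here $F$ is the level of degree $B$ over $\mathbb F_q(x_1)$ in the tower $x_{i+1}^r+x_{i+1}=x_i^r/(x_i^{r-1}+1)$. The pole of $x_1$ is totally ramified, and the $r^2-r$ places $x_1=\alpha$ with $\alpha^r+\alpha\ne0$ split completely. We take $\varpi=x_1-\alpha$ for one such $\alpha$.

**Fact 4.2 (Hasse norm theorem and reciprocity [33])** *In a cyclic extension of global fields, a nonzero element of the smaller field that is a local norm at all places, with at most one exception, is a global norm.*

Put $h=3rB$, so that $h\ge2g+B$. For $c\in\mathcal L(2h)$ and $y=(y_0,y_1,y_2)\in F^3$, define
$$\Phi_c(y)=y_1^2+y_1y_2+cy_2^2+\varpi y_0^2.$$

**Theorem 4.3** *Let $c\in\mathcal L(2h)$.*

1. *If $c(P_j)=\tau$ for some $j$, then $\Phi_c(y)\ne0$ for every nonzero $y\in F^3$.*
2. *If $c(P_j)=0$ for all $j$, then $\Phi_c(y)=0$ for some nonzero $y\in\mathcal L(5h)^3$.*

**Proof:** In the first case, the form $y_1^2+y_1y_2+cy_2^2$ has no nontrivial zero modulo $P_j$. If $(y_1,y_2)\ne0$, its value therefore has finite even valuation at $P_j$. The term $\varpi y_0^2$ is zero or has odd valuation, so the two cannot cancel. If $y_1=y_2=0$, then $\Phi_c(y)=\varpi y_0^2\ne0$.

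In the second case, let $\theta$ satisfy $\theta^2+\theta=c$. Since the characteristic is two,
$$y_1^2+y_1y_2+cy_2^2=(y_1+\theta y_2)\bigl(y_1+(\theta+1)y_2\bigr).\tag{3}$$
If $\theta\in F$, then $\theta\in\mathcal L(h)$, and we take $y_0=1$, $y_2=\varpi+1$ and $y_1=1+\theta y_2$.

Otherwise $F'=F(\theta)$ is a cyclic quadratic extension, and (3) is the norm of $y_1+\theta y_2$. We denote conjugation by a bar. Every $P_j$ splits in $F'$, because $c(P_j)=0$. In particular, the constant field of $F'$ is $\mathbb F_q$. The extension is unramified away from $P_\infty$, and its different has degree at most $2h+1$ [32, Proposition 3.7.8]. By the Hurwitz formula, its genus satisfies $g'\le2g+h-1\le2h-1$.

The element $\varpi$ is a local norm at each $P_j$, since $P_j$ splits. At every other place except $P_\infty$ it is a unit and the extension is unramified, so it is a local norm there too. By Fact 4.2, $\varpi=\beta\bar\beta$ for some $\beta\in F'$.

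It remains to make $\beta$ small. Choose a place $Q_j$ above each $P_j$. Choose also an effective divisor $Z$ of $F'$ with norm $BP_\infty$, which is possible because $B$ is even. Put $D_0=\sum_jQ_j-Z$. The divisor $\operatorname{div}\beta-D_0$ has norm zero. It thus vanishes above non-split places and has opposite coefficients above each split place. So it equals $D_1-\bar D_1$ for some divisor $D_1$.

Adding a multiple of $Q_1+\bar Q_1$ to $D_1$, we may assume that $\deg D_1\in\{g',g'+1\}$. By Riemann–Roch there is a nonzero $\gamma\in F'$ for which $D_2=D_1+\operatorname{div}\gamma$ is effective. The element $\beta'=\beta\gamma/\bar\gamma$ has norm $\varpi$ and divisor $D_0+D_2-\bar D_2$.

The norm of $D_2$ is an effective divisor of $F$ of degree at most $2h$. Since $h\ge g$, there is a nonzero $y_0\in F$ whose divisor is at least this norm minus $3hP_\infty$. In particular, $y_0\in\mathcal L(3h)$. Let $P^*$ be the pullback of $P_\infty$ to $F'$. Since $Z\le BP^*$, we have
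$$\operatorname{div}(y_0\beta')\ge(D_2+\bar D_2-3hP^*)+(D_0+D_2-\bar D_2)\ge-4hP^*.$$

Write $y_0\beta'=y_1+\theta y_2$. As $\theta+\bar\theta=1$, the elements $y_2$ and $y_1$ are the traces of $y_0\beta'$ and $\bar\theta y_0\beta'$ respectively. Also $\operatorname{div}\bar\theta\ge-hP^*$. Hence $y_1,y_2\in\mathcal L(5h)$, and taking norms gives $\Phi_c(y)=0$. □

Since $h\ge2g+B$, Riemann–Roch provides functions $e_1,\dots,e_B\in\mathcal L(h)$ with $e_j(P_j)=1$ and $e_j(P_i)=0$ for $i\ne j$. Suppose that $a\in\mathcal L(h)$ stores one bit at each $P_i$, and let $\xi$ be a bit. For $c=\tau e_j(a+\xi)$, the theorem says that $\Phi_c$ has a nontrivial zero exactly when $a(P_j)=\xi$.

## 5 The Adjacency Test

In this section we turn the certificate into a test for the edges of a power of $G_1$.

Choose $B=(\log n)^{O(1)}$ to be a power of $r$ that exceeds both $s$ and the size of the circuit in Theorem 3.2. Put $L=B^2s$. The vertices of the graph $G$ are the $B\times B$ arrays of vertices of $G_1$. Two arrays are adjacent if their entries in some position are adjacent. Then $G$ has at most $2^L$ vertices, and
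$$\chi(G)\le\chi(G_1)^{B^2},\qquad\iota(G)\le\iota(G_1)^{B^2}.\tag{4}$$
We write $x_j\in\{0,1\}^{Bs}$ for the $j$th row of an array $x$.

In a *test*, two parties share a random string. Each sends one message, which depends on that string and on the party's own input. The string and the two messages determine whether the test accepts.

**Theorem 5.1** *There are constants $0<p_0<p_1<1$ for which the following can be constructed in quasi-polynomial time: an $\mathbb F_2$-vector space $W$ of dimension $O(L)$, and a test with messages of $O(1)$ bits on inputs $(x,w),(x',w')\in V(G)\times W$. The test has two properties.*

1. *If $x$ and $x'$ are equal or nonadjacent, it accepts with probability at most $p_0$.*
2. *If $x$ and $x'$ are adjacent, there is a subspace $U_{xx'}\subseteq W$ of dimension $2L$ such that it accepts with probability at least $p_1$ whenever $w+w'\in U_{xx'}\setminus\{0\}$.*

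We describe the test first and then prove the theorem.

### 5.1 The test

The idea is to prove adjacency for a single pair of rows. A row is short enough to absorb the overhead of Fact 3.1. Theorem 4.3 then ties this pair of rows to the parties' arrays.

Let $\mathrm{Enc}$ map pairs of rows to $M$ bits, where $2Bs\le M=O(Bs)$. For $m\in[M]$ define
$$a_m=\sum_j\mathrm{Enc}(x_j,0)_m\,e_j,\qquad a'_m=\sum_j\mathrm{Enc}(0,x'_j)_m\,e_j.$$
The first party knows $a_m$ and the second knows $a'_m$. By linearity,
$$(a_m+a'_m)(P_j)=\mathrm{Enc}(x_j,x'_j)_m.\tag{5}$$

A *table* is a map $\mathcal P\to\mathbb F_q$, written in $O(B)$ bits. A *claim* is a string $\xi\in\{0,1\}^M$ followed by the least number of tables that occupy at least $M$ bits. Its length is at most $3M$. A claim is *valid* if both of the following hold.

- We have $\xi=\mathrm{Enc}(z,z')$, where the circuit of Theorem 3.2 accepts at least one of the $B$ pairs of corresponding entries of $z$ and $z'$.
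- For a single index $j$, every table lists the values of $e_j$.

Validity is decided by a circuit of size $O(B^2)$. Circuits can be evaluated in nondeterministic quasi-linear time, so Fact 3.1 applies with this circuit as the explicit input. We use $\delta_0=\delta_1/(12\log_2q)$. A claim together with its proof has $B^2(\log B)^{O(1)}$ bits. This is at most $L$, because $s=\Theta(\log n)$ and $\log B=O(\log\log n)$. We call the combined string a *witness*.

The test will read the witness at the verifier's queries, at one random bit of $\xi$, and at one random entry of one random table. This is at most a constant number $Q'$ of positions. If position $i$ is read with probability $\nu_i$, we assign it $1+\lfloor\nu_iL\rfloor$ *cells*. The total number $m'$ of cells satisfies $L\le m'\le(Q'+1)L$.

Put $\zeta=\delta_1/(32(Q'+1))$ and $\kappa=\lceil3/\zeta\rceil$. A cell holds a pair of vectors in $\mathbb F_2^\kappa$. For $u\ne0$, the pair $(u,0)$ reads as $0$ and the pair $(0,u)$ reads as $1$. Every other pair is *unreadable*.

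An element of $W$ consists of the contents of all cells, together with a triple in $\mathcal L(6h)^3$ for each $m\in[M]$. The dimension of $W$ is $O(m'+MB)=O(L)$. The test is given in Figure 1.

> 1. The shared random string selects a run of the verifier and, uniformly and independently, an index $m\in[M]$, a table, and a place $P\in\mathcal P$. It also selects, uniformly and independently, one cell for each witness position.
> 2. Each party sends its own contents of the selected cells for the positions to be read, and the value at $P$ of its own $m$th triple. The parties also send $a_m(P)$ and $a'_m(P)$ respectively.
> 3. Adding the messages gives the corresponding parts of $w+w'$. Reject if one of these cells is unreadable, or if the verifier rejects the bits read.
> 4. Let $\xi_m$ and $e$ be the bit of $\xi$ and the table entry at $P$ that were read. Let $y$ be the $m$th triple of $w+w'$, and put $c_0=\tau e\,(a_m(P)+a'_m(P)+\xi_m)$.
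> 5. Accept exactly when $y(P)\ne0$ and
> $$y_1(P)^2+y_1(P)y_2(P)+c_0\,y_2(P)^2+\varpi(P)\,y_0(P)^2=0.$$

Figure 1: The adjacency test.

### 5.2 Correctness of the test

**Proof of Theorem 5.1:** The messages have constant length. We take $p_0=1-\delta_1/4$ and $p_1=1-\delta_1/8$.

Suppose that $x$ and $x'$ are equal or nonadjacent. Condition on the selected cells, and treat unreadable cells as $0$. This fixes a witness and can only increase the probability of acceptance. If its claim has relative distance more than $\delta_0$ from every valid claim, the verifier accepts with probability at most $1/2\le p_0$.

Otherwise the claim differs in at most $3\delta_0M$ bits from a valid claim, with data $z,z',j$. At most a fraction $3\delta_0\log_2q\le1/4$ of the table entries then disagree with $e_j$. Since the arrays are not adjacent, $(z,z')\ne(x_j,x'_j)$. So $\xi$ differs from $\mathrm{Enc}(x_j,x'_j)$ in at least a fraction $\delta_1-3\delta_0\ge\delta_1/2$ of the indices $m$.

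Fix such an $m$. By (5), the function $c=\tau e_j(a_m+a'_m+\xi_m)$ has $c(P_j)=\tau$. If $y=0$, the test rejects. If $y\ne0$, then $\Phi_c(y)$ is a nonzero element of $\mathcal L(14h)$ by Theorem 4.3. It vanishes on at most a fraction
$$\frac{14h}{|\mathcal P|}\le\frac{84}{r}\le\frac14$$
of $\mathcal P$. The test can accept only at one of these zeros or at an incorrect table entry. It therefore rejects with probability at least $1/2$ for this $m$, and with probability at least $\delta_1/4$ overall.

Now suppose that $x$ and $x'$ are adjacent in row $j$. Take the valid claim for $x_j,x'_j,j$ and a proof that is always accepted. For each $m$, the function $c=\tau e_j(a_m+a'_m+\xi_m)$ vanishes at $P_1,\dots,P_B$. Theorem 4.3 gives a nontrivial zero $y^{(m)}\in\mathcal L(5h)^3$ of $\Phi_c$.

We need the Gilbert–Varshamov argument in the following form. Let $Z$ be a finite $\mathbb F_2$-vector space, and suppose that $\eta t\log_2|Z|\ge2L+t$. Under a random linear map $\mathbb F_2^{2L}\to Z^t$, the image of a given nonzero vector has more than $\eta t$ zero coordinates with probability at most $2^t|Z|^{-\eta t}\le2^{-2L}$. Hence some linear map sends every nonzero vector to a word with at most $\eta t$ zeros.

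We apply this twice. Since $\zeta\kappa\ge3$ and $m'\ge L$, there is such a map $\lambda$ into $(\mathbb F_2^\kappa)^{m'}$ with $\eta=\zeta$. Since $\log_2|\mathcal L(h)|\ge2rB$ and $2L\le MB$, there is such a map $\lambda'$ into $\mathcal L(h)^M$ with $\eta=\delta_1/32$.

For $u\in\mathbb F_2^{2L}$, define an element of $W$ as follows. Cell $i$ holds $(\lambda(u)_i,0)$ or $(0,\lambda(u)_i)$, according as its witness bit is $0$ or $1$. The $m$th triple is $\lambda'(u)_m\,y^{(m)}$. This map is linear and injective, and we let $U_{xx'}$ be its image.

Let $w+w'$ be the image of some $u\ne0$. Every readable cell gives the correct bit, and every triple satisfies its equation. So the test can fail in only three ways.

- A cell is unreadable. Each cell is read with probability at most $1/L$, so this has probability at most $\zeta m'/L\le\delta_1/32$.
- We have $\lambda'(u)_m=0$. This has probability at most $\delta_1/32$.
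- The triple is nonzero but vanishes at $P$. This has probability at most $6h/|\mathcal P|\le36/r\le\delta_1/16$.

These probabilities sum to at most $\delta_1/8$. □

## 6 From the Test to a Document Collection

In this section we complete the proof of Theorem 2.3. Let $p(v,v')$ be the acceptance probability of the test on inputs $v,v'\in V(G)\times W$. Let $H$ be the graph on these inputs that joins $v$ and $v'$ when $p(v,v')\ge p_1$ or $p(v',v)\ge p_1$. By Theorem 5.1 it has no loops. We write $|H|$ for its number of vertices.

### 6.1 Preserving the gap

**Theorem 6.1** $\iota(H)\le2\,\iota(G)$.

**Proof:** Let $I$ be independent in $H$, and put $I_w=\{x:(x,w)\in I\}$. Consider an edge $xx'$ of $G$. If $x,x'\in I_w\cap I_{w'}$ for distinct $w,w'$ in one coset of $U_{xx'}$, then $(x,w)$ and $(x',w')$ are adjacent members of $I$. So the edge lies within $I_w$ for at most a $2^{-2L}$ fraction of all $w$.

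Since $G$ has at most $2^{2L}$ edges, the sets $I_w$ span at most one edge on average. Their average size thus exceeds the independence number of $G$ by at most one. □

Put $\Lambda=B^2\ell-1$. By Theorem 3.2, (4) and Theorem 6.1, we have $\chi(G)\le2^{\delta\Lambda}$ in the satisfiable case and $\iota(H)\le2^{-\Lambda}$ otherwise. Because $W$ has dimension $O(L)$, we also have $|H|=2^{O(\Lambda)}$. We can therefore fix a *constant* integer $R$ such that
$$N=2^{R\Lambda}\quad\text{satisfies}\quad16R^2|H|^2\le N^{\delta/4}.\tag{6}$$
This is where the linear length of the certificates is needed. We will sample $N$ tuples from $V(H)^R$, in the manner of Berman and Schnitger [8].

### 6.2 Making adjacent tuples dissimilar

Call a function $K$ of two arguments a *bounded kernel* if $K(v,v')=\mathrm E[f(v)f(v')]$ for a random real function $f$ whose absolute value is bounded by a constant. Bounded kernels are closed under multiplication by nonnegative constants. They are also closed under products and sums: take $f_1$ and $f_2$ independent, and use $f_1f_2$ or $f_1\pm f_2$ with a random sign. All random functions below can be sampled in quasi-polynomial time.

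The function $p$ has the form $\mathrm E[f(v)g(v')]$, with $f$ and $g$ nonnegative and bounded. To see this, draw the shared random string and a uniform message. Let $f(v)$ be the number of possible messages if the first party sends the message drawn, and $0$ otherwise. Let $g(v')$ indicate whether the test accepts when the first message is the one drawn and the second party holds $v'$.

Fix an integer $k$ with $2R(p_0/p_1)^k\le1/4$. For $\mathbf v,\mathbf v'\in V(H)^R$ put
$$\psi(\mathbf v,\mathbf v')=\sum_{i=1}^R\Bigl(\frac{p(v_i,v'_i)}{p_1}\Bigr)^k,\qquad\phi(\mathbf v,\mathbf v')=\psi(\mathbf v,\mathbf v')+\psi(\mathbf v',\mathbf v).$$
If $v_iv'_i$ is an edge of $H$ for some $i$, then $\phi\ge1$. If the underlying vertices of $G$ are equal or nonadjacent for every $i$, then $\phi\le1/4$.

Using a uniform index $i$ and $k$ independent copies of the construction above, we again have $\psi=\mathrm E[f(\mathbf v)g(\mathbf v')]$ for bounded nonnegative $f,g$. Thus $\phi=\phi_+-\phi_-$, where
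$$\phi_+=\mathrm E\bigl[(f+g)(\mathbf v)\,(f+g)(\mathbf v')\bigr],\qquad\phi_-=\mathrm E\bigl[f(\mathbf v)f(\mathbf v')+g(\mathbf v)g(\mathbf v')\bigr]$$
are bounded kernels. Moreover, $0\le\phi_+\le C$ for a constant $C\ge1$.

Similarity should be low where $\phi$ is high, but $-\phi$ need not be a kernel. To change the sign, we attach a string $z\in\{\pm1\}^d$ to each tuple and use the bounded kernel $t=z\cdot z'/d$. Put
$$\eta=\frac1{2\sqrt C},\qquad\gamma=\frac{\eta\delta}{2112},\qquad d=\Bigl\lceil\frac{64\ln N}{\eta\gamma}\Bigr\rceil.$$
On $\Omega=V(H)^R\times\{\pm1\}^d$, define
$$K=\frac{\gamma^2}2+\gamma^2\phi_-+(2\gamma t+t^2)\phi_+=\frac{\gamma^2}2-\gamma^2\phi+(t+\gamma)^2\phi_+.$$
The first expression shows that $K$ is a bounded kernel. The second shows that
$$K\ge\gamma^2/4\quad\text{if }\phi\le1/4,\tag{7}$$
$$K\le-\gamma^2/4\quad\text{if }\phi\ge1\text{ and }|t+\gamma|\le\eta\gamma.\tag{8}$$

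We next show that large sets of strings cannot avoid the condition on $t$ in (8). The proof uses Marton's method of coupling one coordinate at a time [23].

**Theorem 6.2** *Let $z,z'\in\{\pm1\}^d$ be independent, each with density at most $N^2$ relative to the uniform distribution. Then $|t+\gamma|\le\eta\gamma$ with probability at least $N^{-\delta/4}/4$.*

**Proof:** Put $b=2\ln N$. Let $\mu_i$ be the mean of $z_i$ given $z_1,\dots,z_{i-1}$, and define $\mu'_i$ likewise. The chain rule for relative entropy and Pinsker's inequality give $\sum_i\mathrm E\mu_i^2\le2b$, and the same holds for the $\mu'_i$.

We construct a coupling of the two distributions. If $|\mu_i|,|\mu'_i|\le1/2$, we draw $(z_i,z'_i)=(a,a')$ with probability
$$\frac{(1+a\mu_i)(1+a'\mu'_i)-\gamma aa'}4.$$
Otherwise we draw the two bits independently. Since $\gamma\le1/4$, these are probabilities, and each string keeps its own distribution. At each step the $\chi^2$-divergence from the independent choice is at most $4\gamma^2$. So the coupling has relative entropy at most $4\gamma^2d$ with respect to the product distribution.

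Under the coupling, the conditional mean of $z_iz'_i$ is $\mu_i\mu'_i-\gamma$ in the first case and $\mu_i\mu'_i$ in the second. In both cases it is within $2(\mu_i^2+\mu_i'^2)$ of $-\gamma$. The deviations from these conditional means are martingale differences of variance at most $1$. Therefore
$$\mathrm E|t+\gamma|\le\frac{8b}d+\frac1{\sqrt d}\le\frac{\eta\gamma}2,$$
and the event in question has probability at least $1/2$ under the coupling.

Let $\alpha$ be its probability under the product distribution. The data processing inequality gives $\frac12\ln(1/\alpha)-\ln2\le4\gamma^2d$. Finally, $8\gamma^2d\le528(\gamma/\eta)\ln N=(\delta/4)\ln N$. □

### 6.3 Sampling the documents

Say that two points of $\Omega$ *conflict* if their tuples are adjacent in $H$ in some coordinate and $|t+\gamma|\le\eta\gamma$. Draw $\omega_1,\dots,\omega_N$ independently and uniformly from $\Omega$.

**Theorem 6.3** *If the formula is unsatisfiable, then with probability $1-o(1)$ every set of more than $N^\delta$ indices contains two whose points conflict.*

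**Proof:** Let $T\subseteq\Omega$ have density more than $2/N$. Call a vertex of $H$ *heavy* for coordinate $i$ if it occupies that coordinate in at least a $1/(2R|H|)$ fraction of $T$. At least half of the points of $T$ are heavy in all coordinates. So the product of the $R$ heavy sets has density more than $1/N=2^{-R\Lambda}$. One of these sets has density more than $2^{-\Lambda}$ and thus contains an edge of $H$.

Consider the two subsets of $T$ that have the ends of this edge in that coordinate. Each has density at least $1/(R|H|N)\ge N^{-2}$ in $\Omega$. Theorem 6.2 therefore applies to the strings of independent uniform members of these subsets. By (6), the fraction of ordered pairs in $T$ that conflict is at least
$$\frac1{(2R|H|)^2}\cdot\frac{N^{-\delta/4}}4\ge N^{-\delta/2}.$$
In particular, some point of $T$ conflicts with at least $N^{-\delta/2}|T|$ points of $T$.

We now use the argument of Kleitman and Winston [21]. Given a conflict-free set $I\subseteq\Omega$, start with $T=\Omega$ and $S=\emptyset$. While $T$ has density more than $2/N$, remove its point with the most conflicts in $T$, breaking ties by a fixed order. If this point is in $I$, add it to $S$ and also remove all points that conflict with it.

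Each addition shrinks $T$ by a factor of at most $1-N^{-\delta/2}$, so $|S|\le J:=\lceil N^{\delta/2}\ln N\rceil$. The final set $T$ is determined by $S$, and $I\subseteq S\cup T$. Since $|\Omega|\ge2^d\ge N^2$, the set $S\cup T$ has density at most $3/N$.

When $I$ consists of sampled points, $S$ is specified by at most $J$ indices. There are at most $(N+1)^J$ choices of these indices. Fix one and condition on its points. With $m=\lceil N^\delta/2\rceil$, the probability that at least $m$ other sampled points fall in $S\cup T$ is at most $3^m/m!\le2^{-m}$. The theorem follows because $(N+1)^J2^{-m}=o(1)$ and $J+m\le N^\delta$. □

**Proof of Theorem 2.3:** Write $K(\omega,\omega')=\mathrm E[f(\omega)f(\omega')]$ with $|f|\le C'$ for a constant $C'$. Multiplying $f$ by a random sign, we may assume that $\mathrm Ef(\omega)=0$. Put
$$\lambda=\frac{\min(\sigma,1-\sigma)}{C'},\qquad\varepsilon=\frac{\lambda^2\gamma^2}8.$$

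We create one document for each $\omega_i$ and generate the terms independently. For each term we draw $f$. We then place the term in document $i$ with probability $\sigma+\lambda f(\omega_i)$, independently over $i$. A document contains the term with probability $\sigma$. Two distinct documents $i,j$ both contain it with probability $\sigma^2+\lambda^2K(\omega_i,\omega_j)$.

By Hoeffding's inequality, $O(\log N)$ terms suffice for every pairwise similarity to be less than $\varepsilon$ away from
$$\sigma+\frac{\lambda^2}{\sigma}K(\omega_i,\omega_j)\tag{9}$$
with probability $1-o(1)$. The same tolerance absorbs the rounding of the sampling probabilities. Since $N=2^{(\log n)^{O(1)}}$, the whole reduction takes quasi-polynomial time.

If the formula is satisfiable, color $G$ properly with at most $2^{\delta\Lambda}$ colors. Group the documents by the colors of their $R$ underlying vertices of $G$. There are at most $2^{\delta\Lambda R}=N^\delta$ groups. Within a group $\phi\le1/4$, so by (7) and (9) each group is a $\sigma$-clique.

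If the formula is unsatisfiable, Theorem 6.3 finds a conflicting pair among any set of more than $N^\delta$ documents. By (8) and (9), this pair has similarity below $\sigma-\varepsilon$. □

## 7 Conclusion

Unless NP has randomized quasi-polynomial time algorithms, clique covers in the vector space model cannot be approximated within $N^{1-\delta}$, even when the threshold is relaxed by a constant depending on $\sigma$ and $\delta$. An efficient method that keeps the number of clusters near the optimum must therefore allow some pairs to fall below the threshold by at least a fixed amount, as star covers do. Mean similarity, on the other hand, can be kept arbitrarily close to the threshold at a logarithmic cost.

Two questions remain. Our reduction is randomized and takes quasi-polynomial time, and we have not shown that $\mathrm P\ne\mathrm{NP}$ suffices. Our slack is also very small. A logarithmic factor is attainable at every fixed pairwise threshold below $2\sigma-1$, and we do not know whether a polynomial factor is unavoidable at every threshold above it.
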